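# The Exact Worst-Case Suboptimality of MPC with Two Constraint Horizons for Speed-Limited Integrators Far from the Goal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Model Predictive Control (MPC) in which the first $m$ of $N$ predicted states must lie in a safe set and the remaining ones in a larger tail set. The plant is a velocity-controlled integrator with isotropic quadratic cost, a convex position set, a convex velocity set $\mathcal K$ with $-\mathcal K\subseteq a\mathcal K$, and a convex tail set. For such plants, the suboptimality ratio certified by relaxed dynamic programming diverges with the distance to the goal. We determine the true ratio of closed-loop to optimal cost, in the worst case over all dimensions and constraint sets, for starts at rest far from the goal. For $1\le a<2$ it equals
$$\frac{27}{4(2-a)^3}\left(1+\sqrt{\frac{N-1}{M}}\right)^2,$$
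where $M$ is $m$ plus an explicit Riccati correction. For $a\ge2$ it is infinite for all horizons. With an unconstrained or a fully constrained tail it equals $27/(2-a)^3$, which is $27$ for symmetric speed limits. An intermediate tail set can therefore be worse than both extremes by a factor of order $N/M$. A planar example already shows this growth.

## I. Introduction

Model Predictive Control replaces an infinite-horizon constrained problem by a sequence of short ones. Suboptimality analysis asks how much closed-loop cost this substitution adds.

The standard tool is Relaxed Dynamic Programming (RDP) [3]. If the finite-horizon value decreases at each step by a fraction $\alpha$ of the stage cost, the closed loop is within a factor $1/\alpha$ of optimal. Tight estimates of this decrease under cost controllability are known without terminal costs [4] and with them [5]. Performance bounds for constrained linear-quadratic problems in terms of the terminal cost appear in [6]. Exact dimension-free worst cases were recently computed for unconstrained finite-horizon regulators [7].

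Do Nascimento, Wang, Papachristodoulou and Margellos [1], extending [2], apply RDP to heterogeneously constrained MPC (HC-MPC), which imposes a control-invariant set on early predictions and a larger set on later ones. Their linear benchmark is a vehicle whose position constraints and polytopic speed limit apply only to the early predictions. This raises two questions. How large can the true loss be? Is a tail set closer to the safe set always the better choice?

We answer both for the kinematic counterpart of that benchmark, in which velocity is commanded directly. Acceleration limits and nonconvex obstacles are not covered. There are three contributions.

1. For velocity sets with asymmetry $a<2$, we bound the suboptimality independently of the distance to the goal, the dimension and the shapes of the convex sets (Theorem 1). No RDP index $\alpha$ gives such a bound (Proposition 1).
2. We construct polytopic examples showing that the leading constant is exact for every horizon pair and input weight, and that no such bound exists for $a\ge2$ (Theorem 2). These examples have large dimension.
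3. We give a planar example whose loss grows linearly with the length of a partly constrained tail (Proposition 2).

The upper bound borrows three ideas. Inserting a stationary step into a plan is familiar from economic MPC [8], and is related to the holdability condition in [1, Prop. 3]. Comparing a greedy step with one that undoes all earlier steps comes from the analysis of matching pursuit [9], [10]. Comparing a greedy solution with the optimum at a fixed fraction of the elapsed time recalls the analysis of min-sum set cover [11].

Section II states the problem and Section III shows the limits of RDP. Sections IV and V give the upper and lower bounds. Section VI presents the planar example and Section VII concludes. Proofs are in the Appendix, in order of appearance.

## II. Problem Formulation

Let $x=(p,v)\in\mathbb R^n\times\mathbb R^n$ collect position and velocity, let $|\cdot|$ be the Euclidean norm, and fix $r>0$. The dynamics and stage cost are
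$$p_{k+1}=p_k+u_k,\qquad v_{k+1}=u_k,\qquad l(x,u)=|p|^2+\tfrac r2|v|^2+\tfrac r2|u|^2 .$$

**Assumption 1 (Convex constraints).** The safe set is $\mathcal X_1=\mathcal P\times\mathcal K$. The sets $\mathcal P$ and $\mathcal K$ are compact and convex, with $0\in\mathcal P$, $0\in\operatorname{int}\mathcal K$ and $-\mathcal K\subseteq a\mathcal K$ for some $a\ge1$. The tail set $\mathcal X_2\supseteq\mathcal X_1$ is closed and convex.

Undoing a motion thus takes at most $a$ times as long as making it. The input $u=0$ renders $\mathcal X_1$ invariant. Since $v_{k+1}=u_k$, a convex input constraint containing $\mathcal K$ can be absorbed into $\mathcal X_2$.

As in [1], take horizons $2\le\tilde N\le N$, and put $m=N-\tilde N+1$. A *plan* $q=(q_1,\dots,q_N)$ of positions is feasible from $q_0=p$ if
$$(q_j,\,q_j-q_{j-1})\in\begin{cases}\mathcal X_1,&1\le j\le m,\\ \mathcal X_2,&m<j\le N.\end{cases}$$
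Summing $N$ stage costs gives the HC-MPC value $V_N^{\tilde N}(x)=\frac r2|v|^2+W(p)$, where
$$W(p)=\min_{q\text{ feasible}}\ |p|^2+r|q_1-p|^2+[q,q].\tag{1}$$
Here $[\cdot,\cdot]$ is the symmetric bilinear form with
$$[q,q]=\sum_{j=1}^{N-1}|q_j|^2+r\sum_{j=1}^{N-2}|q_{j+1}-q_j|^2+\tfrac r2|q_N-q_{N-1}|^2 .$$

Let $q^k$ be the unique optimal plan at time $k$. The closed loop is $p_{k+1}=q^k_1$, and its cost is
$$J(x_0)=\tfrac r2|v_0|^2+\sum_{k\ge0}\big(|p_k|^2+r|u_k|^2\big).$$
Let $V_\infty(x_0)$ be the infimal infinite-horizon cost over trajectories in $\mathcal X_1$. It is finite, and $V_N^{\tilde N}\le V_\infty\le J$.

We call the tail *free* if $\mathcal X_2=\mathbb R^{2n}$, which corresponds to [2]. For $\tilde N=2$ the optimal plan has $q_N=q_{N-1}$, so the scheme is *fully constrained* MPC whatever $\mathcal X_2$ is.

For a start at rest, $x_0=(p_0,0)$, we measure the distance to the goal in time steps by the *range*
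$$R=|p_0|\big/\max_{v\in\mathcal K}|v| .$$
For fixed $a,r,N,\tilde N$, we seek
$$\Lambda^\star=\lim_{R_0\to\infty}\ \sup\frac{J(x_0)}{V_\infty(x_0)}.$$
The supremum is over all $n$, all sets satisfying Assumption 1, and all starts at rest in $\mathcal X_1$ with $R\ge R_0$. We define $\Lambda^\star_{\rm free}$ in the same way with the tail free.

## III. Limits of Bounds Based on Relaxed Dynamic Programming

The upper certificates of [1] provide $\alpha>0$ such that, throughout $\mathcal X_1$,
$$V_N^{\tilde N}(x_k)\ge V_N^{\tilde N}(x_{k+1})+\alpha\, l(x_k,u_k).\tag{2}$$
They yield $J\le V_N^{\tilde N}/\alpha\le V_\infty/\alpha$.

**Proposition 1.** Under Assumption 1, a start at rest with range $R>0$ satisfies $V_N^{\tilde N}(x_0)\le(3N/R)\,V_\infty(x_0)$. Consequently, every $\alpha>0$ satisfying (2) has $1/\alpha\ge R/(3N)$.

No refinement in the estimation of $\alpha$ can therefore give a ratio independent of the range. We instead sum over time. For an integer $T\ge0$, put
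$$A_j=\Big(\sum_{k=0}^T|q^k_j|^2\Big)^{1/2},\quad A_{\min}=\min_{1\le j\le m}A_j,\quad \sigma=\sum_{j=1}^{N-1}A_j,\quad S=\sum_{k=0}^T[q^k,q^k].$$

**Lemma 1.** Under Assumption 1,
$$\sum_{k=0}^T\big(|p_k|^2+r|u_k|^2\big)\le W(p_0)+A_{\min}^2,\qquad r\sum_{k=0}^T|u_k|^2\le W(p_0).$$

It remains to bound $A_{\min}$.

## IV. Closed-Loop Performance Upper Bound

### A. Comparison with the optimal trajectory

At time $k$, the point that another safe trajectory visits at time $j$ is at most $ak+j$ steps away. The controller could always move a corresponding fraction of the way towards it. This gives the next estimate.

**Lemma 2.** Let Assumption 1 hold with $a<2$, and put $\theta=(2-a)/3$. Then
$$S\le\theta^{-3/2}\sqrt{V_\infty(x_0)}\,\Big(\sigma+\sqrt{rW(p_0)}\Big)+\frac{rW(p_0)}{2\theta}.$$

### B. Explicit horizon dependence

Let $\pi_1=1$ and $\pi_{j+1}=1+r\pi_j/(r+\pi_j)$. Define
$$\pi=\pi_{\tilde N-1},\qquad M=m-1+\pi,\qquad \chi=\frac12\left(1+\sqrt{\frac{N-1}{M}}\right).$$
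Then $m\le M\le\min\{N-1,\ m+\sqrt r\}$, so $\chi\ge1$. For $\tilde N=2$ we have $\chi=1$.

For $y\in\mathbb R^{N-1}$ write
$$E(y)=y^\top Hy=\sum_{j=1}^{N-1}y_j^2+r\sum_{j=1}^{N-2}(y_{j+1}-y_j)^2,$$
with $H$ symmetric. Note that $H\mathbf 1=\mathbf 1$. The scalar Riccati recursion gives
$$E(y)\ge\sum_{j=1}^m w_jy_j^2,\qquad w=(1,\dots,1,\pi,0,\dots,0),\tag{3}$$
where $\pi$ is the $m$th entry of $w$.

Let $b$ minimize $E$ subject to $b_1=\dots=b_m=1$. Then $E(b)=M$, and $b_{j+1}=rb_j/(r+\pi_{N-1-j})$ for $j\ge m$. Hence $b$ is positive and nonincreasing. We have $(Hb)_j=1$ for $j<m$, and $(Hb)_j=0$ for $j>m$ by optimality. Together with $b^\top Hb=M$ and $H\mathbf 1=\mathbf 1$, this gives
$$Hb=w,\qquad \sum_{j=m}^{N-1}b_j=\pi.\tag{4}$$

**Lemma 3.** Under Assumption 1, $A_{\min}\sigma\le\chi S$. If the tail is free, $A_{\min}\sigma\le S$. Moreover,
$$\beta=\kappa\mathbf 1+(1-\kappa)b,\qquad\kappa=1/(2\chi),$$
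satisfies $\mathbf 1^\top\beta=\chi E(\beta)$.

**Theorem 1.** Let Assumption 1 hold with $a<2$, and put
$$\Lambda=\frac{27\chi^2}{(2-a)^3},\qquad C=\frac{3\chi r}{2(2-a)m}.$$
For every $x_0\in\mathcal X_1$,
$$J(x_0)\le V_N^{\tilde N}(x_0)+\Big(\sqrt{\Lambda V_\infty(x_0)}+\sqrt{C\,V_N^{\tilde N}(x_0)}\Big)^2 .$$
If the tail is free, the same holds with $\chi$ replaced by $1$.

In particular, $J\le\big(1+(\sqrt\Lambda+\sqrt C)^2\big)V_\infty$ on all of $\mathcal X_1$, even with a single safe step. By Proposition 1, only $\Lambda$ matters at long range.

## V. Closed-Loop Performance Lower Bound

We first allow a *rank-one cost*, in which $|p|$ is replaced throughout by $|\psi_0(p)|$ for a linear functional $\psi_0$. The proof of Theorem 2 removes this degeneracy. In the free-tail case, read $\chi=1$ throughout this section.

### A. A path with two branches

Fix $a\in[1,2)$, a number $\nu\in(\theta^{3/2}/\chi,\,1]$ and an integer $T\ge1$. Define a Lipschitz function $\xi$ on $[-T-5,\,T+1]$ by $\xi(t)=(1+t)^{-1/2}$ for $t\ge0$, and
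$$\xi(-s)=\begin{cases}1,&0\le s\le a+\nu^2,\\ \nu(s-a)^{-1/2},&a+\nu^2\le s\le T+4,\\ (T+5-s)\,\xi(-T-4),&T+4\le s\le T+5.\end{cases}$$
The right branch descends at once but slowly. The left branch is flat at first and much cheaper later.

Let $1/\Delta$ be a large integer. Constants in $O(\cdot)$ may depend on $a,r,N,\tilde N,\nu,T$, but not on $\Delta$ or on the time $k$.

To each integer $i$ with $i\Delta\in[-T-5,T+1]$ attach a vector $e_i$. The leftmost is $0$, and the others are distinct coordinate vectors. The *edges* are $e_{i+1}-e_i$ for $i\ge0$ and $e_{i-1}-e_i$ for $i\le0$. Put
$$\mathcal P_0=\operatorname{conv}\{e_i\},\qquad \mathcal K_0=\operatorname{conv}\{d,\,-d/a:\ d\text{ an edge}\}.$$
Then $-\mathcal K_0\subseteq a\mathcal K_0$. Define linear functionals $c$ and $\hat c$ by
$$c(e_i)=\xi(i\Delta),\qquad \hat c(e_i)=\min\{1,\max\{0,-i\Delta\}\}\,\xi(i\Delta).$$
Both are $O(\Delta)$ on $\mathcal K_0$, and $0\le\hat c\le c$ on $\mathcal P_0$.

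**Lemma 4.** There is $\varepsilon_0>0$ such that the following holds whenever $\Delta\le\varepsilon_0$, $\lambda\ge\max\{1,\chi-\varepsilon_0\}$, $0\le k\Delta\le T$ and $1\le j\le m$. The unique minimizer of $c+(\lambda-1)\hat c$ on $\mathcal P_0\cap(e_k+j\mathcal K_0)$ is $e_{k+j}$.

### B. The free tail

**Lemma 5.** Take $\mathcal P=\mathcal P_0$, $\mathcal K=\mathcal K_0$, $\psi_0=c$ and a free tail. For small $\Delta$ and $0\le k\Delta\le T$, every optimal plan from $e_k$ has $q_1=e_{k+1}$.

### C. The worst tail

Let $h=\tilde N-2\ge1$. We build a tail set that promises a quick drop in cost on the right branch only, along the profile $\beta$ of Lemma 3.

Add coordinates $z_0,\dots,z_h$, on which $c$ and $\hat c$ do not depend. Let $e_*$ be the unit vector of $z_0$, and put
$$\mathcal P=\mathcal P_0+[0,m]\,e_*,\qquad\mathcal K=\operatorname{conv}(\mathcal K_0\cup\{\pm e_*\}).$$
The direction $e_*$ is a decoy. The controller will plan to spend all safe moves after the first on it, but will not execute them.

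Let $\bar g=H\beta=\kappa\mathbf 1+(1-\kappa)w$. Then $\bar g_j\ge1$ for $j\le m$ and $\bar g_j=\kappa$ for $j>m$. With $B=\big(\sum_{j\le m}\bar g_j-\frac12\big)/(h\kappa)>0$, define
$$\psi_0=c+\sqrt\Delta\,z_0,$$
$$\psi_i=\beta_{m+i}\,c+(1-\beta_{m+i})\,\hat c-B\sqrt\Delta\,z_0+z_i,\qquad 1\le i\le h.$$
These functionals are linearly independent, and $\psi_i\le\psi_{i-1}$ on $\mathcal P$. Let $\varepsilon=\max_i\max_{v\in\mathcal K}|\psi_i(v)|$, which is $O(\sqrt\Delta)$. For a sufficiently large box $\mathcal D$, set
$$\mathcal X_2=\{(p,v)\in\mathcal D:\ \psi_{i-1}(p)\ge\psi_i(p-v)-\varepsilon,\ \ 1\le i\le h\}.\tag{5}$$
This polytope contains $\mathcal P\times\mathcal K$.

**Lemma 6.** For these data, small $\Delta$ and $0\le k\Delta\le T$, every optimal plan from $e_k$ has $q_1=e_{k+1}$.

### D. The exact ratio

**Theorem 2.** Let $r>0$ and $2\le\tilde N\le N$. For the class of Assumption 1 with $1\le a<2$,
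$$\Lambda^\star=\frac{27}{4(2-a)^3}\left(1+\sqrt{\frac{N-1}{M}}\right)^2,\qquad \Lambda^\star_{\rm free}=\frac{27}{(2-a)^3}.$$
For $a\ge2$ both are infinite. These values are approached with polytopes $\mathcal P$ and $\mathcal K$ that contain the origin in their interiors.

Taking $\tilde N=2$ shows that fully constrained MPC, with any horizon, has the same long-range worst case as one safe step followed by a free tail. With arbitrary convex tail sets, the worst case stays within a constant factor of this value exactly when $M$ is at least a constant fraction of $N$.

## VI. A Planar Example

Growth of order $N/M$ needs neither high dimension nor active position constraints. Let $n=2$ and
$$\mathcal K=\operatorname{conv}\{\pm(\gamma,-1),\ \pm(0,\tfrac12)\},\qquad\mathcal X_2=\{(p,v):|v^{(2)}|\le1\},$$
where superscripts denote coordinates. Start at rest from $p_0=(0,d)$, with $d$ a positive even integer. Let $\mathcal P$ be any box containing $0$ and $p_0+(d+N)\mathcal K$.

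**Proposition 2.** If $\gamma>0$ and $\gamma^2<(N-1)/(2M)$, then $\liminf_{d\to\infty}J/V_\infty\ge\gamma^2/8$.

This lower bound can be made arbitrarily close to $(N-1)/(16M)$. The tail retains the vertical speed limit but forgets the horizontal one. The controller therefore accepts a large horizontal error in exchange for faster descent. By Theorem 1, the same plant has long-range ratio at most $27$ if the tail constraint is either deleted or tightened to $\mathcal X_1$.

## VII. Conclusion

For speed-limited integrators with convex constraints and asymmetry $a<2$, the range-dependent ratios certified in [1] can be replaced by a constant. Its long-range value cannot be lowered, and the restriction $a<2$ cannot be removed. The formula also shows that a partly constrained tail can be much worse than an unconstrained one.

The extremal plants are high-dimensional and depend on the horizons, so they do not describe typical performance. The exact ratio in a fixed dimension and the effect of acceleration limits remain open.

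## Appendix

### A. Relaxed Dynamic Programming Proofs

*1) Proof of Proposition 1.* Standing still gives $V_N^{\tilde N}(x_0)\le N|p_0|^2$. Every safe trajectory has $|p_j|\ge|p_0|(1-j/R)$, so
$$V_\infty(x_0)\ge|p_0|^2\int_0^R(1-t/R)^2\,dt=|p_0|^2R/3 .$$
Summing (2) gives $\alpha V_\infty\le\alpha J\le V_N^{\tilde N}$. ∎

*2) Proof of Lemma 1.* Fix $j\le m$. Starting at $p_{k+1}=q^k_1$, follow $q^k$ but pause for one step at $q^k_j$. This plan is feasible: its states before index $j$ are safe states of $q^k$, its state at index $j$ is $(q^k_j,0)\in\mathcal X_1$, and its later states are those of $q^k$ with the same indices. Hence
$$W(p_{k+1})\le W(p_k)-|p_k|^2-r|u_k|^2+|q^k_j|^2 .$$
Summing over $k$ proves the first claim. For $j=1$, the inequality says that the nonnegative quantity $W(p_k)-|p_k|^2$ decreases by at least $r|u_k|^2$. This proves the second. ∎

### B. Upper Bound Proofs

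*1) Proof of Lemma 2.* Let $y_0=p_0,y_1,\dots$ be the positions of any safe trajectory with finite cost $V$. Let $y^k$ be a point of least norm among the $y_j$ with $j\le\theta(k+1)$. The function $t\mapsto\min_{j\le t}|y_j|^2$ is nonincreasing on $[0,\infty)$ and has integral at most $V$. Therefore
$$\sum_{k\ge0}|y^k|^2\le V/\theta.\tag{6}$$

Put $\tau=(a+\theta)k+1$. If $y^k=y_j$, then $j+ak\le\tau$, and
$$y^k-p_k=(y_j-p_0)-(p_k-p_0)\in j\mathcal K+ak\mathcal K\subseteq\tau\mathcal K .$$
With the convention $q^{-1}=(p_0,\dots,p_0)$, consider the plan
$$q'=(1-1/\tau)\,q^{k-1}+(1/\tau)\,(y^k,\dots,y^k).$$
Since $q^{k-1}_1=p_k$, its first move is $(y^k-p_k)/\tau\in\mathcal K$, and $q_1'\in\mathcal P$. Each later state is a convex combination of $(y^k,0)\in\mathcal X_1$ and the state of $q^{k-1}$ with the same index. So $q'$ is feasible from $p_k$.

Write $F_k=[q^k,q^k]$ and $s_k=\sum_{j=1}^{N-1}q^k_j$. First-order optimality of $q^k$ in (1), tested against $q'$, gives
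$$r|u_k|^2+F_k\le\frac r\tau u_k^\top(y^k-p_k)+\Big(1-\frac1\tau\Big)[q^k,q^{k-1}]+\frac1\tau s_k^\top y^k .$$
Multiply by $2\tau$ and use
$$2[q^k,q^{k-1}]\le F_k+F_{k-1},\qquad -2u_k^\top p_k=|p_k|^2-|p_{k+1}|^2+|u_k|^2 .$$
Dropping the term $(2\tau-1)r|u_k|^2\ge0$ from the left side, we obtain
$$2F_k\le(a+\theta)k\,(F_{k-1}-F_k)+2(s_k+ru_k)^\top y^k+r\big(|p_k|^2-|p_{k+1}|^2\big).$$

Now sum over $0\le k\le T$. Summation by parts gives $\sum k(F_{k-1}-F_k)\le S$. Minkowski's inequality and Lemma 1 give
$$\Big(\sum_{k=0}^T|s_k+ru_k|^2\Big)^{1/2}\le\sigma+\sqrt{rW(p_0)} .$$
By the Cauchy–Schwarz inequality, (6) and $|p_0|^2\le W(p_0)$,
$$(2-a-\theta)\,S\le2\big(\sigma+\sqrt{rW(p_0)}\big)\sqrt{V/\theta}+rW(p_0).$$
Since $2-a-\theta=2\theta$, taking the infimum over $V$ proves the claim. ∎

*2) Proof of Lemma 3.* Let $A=(A_1,\dots,A_{N-1})$. The reverse triangle inequality gives $S\ge E(A)$. The definition of $\chi$ gives $M(1-\kappa)^2=(N-1)\kappa^2$. With $t=\kappa A_{\min}$, inequality (3) yields
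$$E(A)-2t\sigma+(N-1)t^2=E(A-t\mathbf 1)\ge M(A_{\min}-t)^2=(N-1)t^2 .$$
Thus $S\ge2t\sigma=A_{\min}\sigma/\chi$. For $\beta$ in place of $A$, the display is an equality because $E(b)=M$. This gives $\mathbf 1^\top\beta=\chi E(\beta)$.

If the tail is free, then $q^k_j=b_jq^k_m$ for $m\le j\le N-1$. By (4), $\sigma=\sum_{j\le m}w_jA_j$. Then (3) gives $S\ge A_{\min}\sigma$. ∎

*3) Proof of Theorem 1.* Write $W=W(p_0)$ and $Y=\sqrt{\Lambda V_\infty(x_0)}$. Note that $\Lambda=\chi^2/\theta^3$ and $mC=\chi r/(2\theta)\ge r$. Lemmas 2 and 3 give
$$(A_{\min}-Y)\,\sigma\le Y\sqrt{rW}+mCW\le m\sqrt{CW}\,\big(Y+\sqrt{CW}\big).$$
Since $\sigma\ge mA_{\min}$, this forces $A_{\min}\le Y+\sqrt{CW}$. Insert this in Lemma 1, let $T\to\infty$, add $\frac r2|v_0|^2$ to both sides, and use $W\le V_N^{\tilde N}(x_0)$. The free-tail case is identical with $\chi=1$. ∎

### C. Lower Bound Proofs

*1) Proof of Lemma 4.* Assume $m\Delta\le\frac12$, and write $\phi=c+(\lambda-1)\hat c$. Let $D$ be the affine function whose value at $e_i$ is the travel time from $e_k$:
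$$D(e_i)=\begin{cases}i-k,&i\ge k,\\ a(k-i),&0\le i<k,\\ ak+|i|,&i<0.\end{cases}$$
It increases by at most $1$ along each generator of $\mathcal K_0$. Hence $D\le j$ on $e_k+j\mathcal K_0$, a set that contains $e_{k+j}$.

Put $t=(k+j)\Delta\in[0,T+\frac12]$, and define the affine function
$$G=\xi(t)+\xi'(t)\,\Delta\,(D-j).$$
Since $\xi'(t)<0$, we have $G\ge\xi(t)$ on $e_k+j\mathcal K_0$. Also $\phi(e_{k+j})=G(e_{k+j})=\xi(t)$. It therefore suffices to show that $\phi(e_i)>G(e_i)$ for all $i\ne k+j$.

For $i\ge k$, this is strict convexity of $\xi$ on $[0,T+1]$.

For $i<k$ with $i\Delta\ge-a-\nu^2$, we have $\phi(e_i)\ge\xi(k\Delta)>G(e_k)>G(e_i)$.

For $s=-i\Delta\ge a+\nu^2$, we have $\phi(e_i)=\lambda\xi(-s)$ and $\Delta(D(e_i)-j)=at+s-(a+1)j\Delta$. Hence
$$G(e_i)\le\Gamma(t,s)+2m\Delta,\qquad\Gamma(t,s)=\frac{3\theta(1+t)-(s-a)}{2(1+t)^{3/2}} .$$
The maximum of $\Gamma$ over $1+t>0$ is $\theta^{3/2}(s-a)^{-1/2}$, attained at $1+t=(s-a)/\theta$. For $s\le T+4$ this is less than $\chi\xi(-s)$, by the choice of $\nu$. For $s\ge T+4$ and $t\le T+\frac12$, $\Gamma$ is negative.

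So $\chi\xi(-s)-\Gamma(t,s)$ is positive on the compact set $[0,T+\frac12]\times[a+\nu^2,T+5]$, and has a positive minimum there. The required inequality follows for small $\varepsilon_0$. ∎

*2) Proof of Lemma 5.* Put $o_j=c(q_j)$. After minimizing over the free tail, the objective is, up to a constant, the convex function
$$\sum_{j=1}^m\big(w_jo_j^2+r(o_j-o_{j-1})^2\big).$$
At the feasible choice $q_j=e_{k+j}$, its partial derivatives in $o_1,\dots,o_m$ are $2w_j\xi(k\Delta)+O(\Delta)>0$. By Lemma 4 with $\lambda=1$, every feasible plan has $o_j\ge c(e_{k+j})$ for $j\le m$, with equality only if $q_j=e_{k+j}$. Convexity gives the claim. ∎

*3) Proof of Lemma 6.* We exhibit a feasible plan and show that it beats every plan with a different first move.

Put $\bar q_j=e_{k+1}+(j-1)e_*$ and $\bar o_j=\psi_0(\bar q_j)$ for $1\le j\le m$. Put $\bar o_{m+i}=\psi_i(\bar q_m)-i\varepsilon$ for $1\le i\le h$, and $\bar o_j=\bar o_{N-1}$ for $j\ge N$. By linear independence, we can choose $\bar q_j$ for $m<j\le N$ so that
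$$\psi_i(\bar q_j)=\bar o_{j+i}+i\varepsilon,\qquad0\le i\le h .$$
This identity also holds for $j=m$, so the inequalities in (5) hold with equality along the tail. Take $\mathcal D$ large enough to contain $\mathcal X_1$ and the states of these finitely many plans. Then $\bar q$ is feasible.

A plan with outputs $o_j=\psi_0(q_j)$ has objective
$$o_0^2+r(o_1-o_0)^2+E(o_1,\dots,o_{N-1})+\tfrac r2(o_N-o_{N-1})^2 .$$
The last term vanishes for $\bar q$. Let $2g$ be the gradient of the two middle terms with respect to $(o_1,\dots,o_{N-1})$, evaluated at $\bar o$. Since $o_0=\xi(k\Delta)$ and $\bar o_j=\xi(k\Delta)\beta_j+O(\sqrt\Delta)$,
$$g=\xi(k\Delta)\,\bar g+O(\sqrt\Delta).\tag{7}$$
In particular, $g$ is positive for small $\Delta$.

Iterating (5), every feasible plan satisfies $o_{m+i}\ge\psi_i(q_m)-i\varepsilon$ for $1\le i\le h$. By convexity and $g>0$, its objective exceeds that of $\bar q$ by at least
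$$2\sum_{j=1}^m\Big(\phi_j(q_j-q_{j-1})-\phi_j(\bar q_j-\bar q_{j-1})\Big),\qquad\phi_j=\Big(\sum_{i=j}^mg_i\Big)\psi_0+\sum_{i=1}^hg_{m+i}\psi_i,\tag{8}$$
where $\bar q_0=q_0=e_k$. By (7) and the choice of $B$,
$$\phi_j(e_*)=\sqrt\Delta\,\xi(k\Delta)\Big(\frac12-\sum_{i<j}\bar g_i\Big)+O(\Delta).$$

For $j\ge2$ this is negative and of order $\sqrt\Delta$, while $\phi_j=O(\Delta)$ on $\mathcal K_0$. So $e_*$ minimizes $\phi_j$ on $\mathcal K$, and the terms of (8) with $j\ge2$ are nonnegative.

For $j=1$ we have $\phi_1(e_*)>0$. Every feasible $q_1$ has the form $y+z_0e_*$ with $z_0\ge0$ and $y\in\mathcal P_0\cap(e_k+\mathcal K_0)$. On $\mathcal P_0$,
$$\phi_1=(g^\top\beta)\big(c+(\lambda-1)\hat c\big),\qquad\lambda=\frac{g^\top\mathbf 1}{g^\top\beta}\ge1 .$$
By (7) and Lemma 3, $\lambda=\mathbf 1^\top\beta/E(\beta)+O(\sqrt\Delta)=\chi+O(\sqrt\Delta)$. Lemma 4 now shows that the first term of (8) is positive unless $q_1=e_{k+1}$. ∎

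*4) Proof of Theorem 2.* Let $a<2$. The upper bounds follow from Theorem 1 and Proposition 1. For the lower bounds, use the data of Lemma 5 if the tail is free or $\tilde N=2$, and those of Lemma 6 otherwise.

We first remove the degeneracy. Let $\mathcal B$ be the cube $[-1,1]^n$. For $0\le\eta\le1$, replace the squared norm and the sets by
$$|p|_\eta^2=\psi_0(p)^2+\eta|p|^2,\qquad\mathcal P+\eta\mathcal B,\qquad\mathcal K+\eta\mathcal B,\qquad\mathcal X_2+\eta(\mathcal B\times\mathcal B).$$
For $\eta>0$, a linear change of coordinates makes $|\cdot|_\eta$ Euclidean and preserves the dynamics. The resulting plant satisfies Assumption 1 with the same $a$, and the origin is interior to its position and velocity sets.

The triples $(\eta,p,q)$ with $p\in\mathcal P+\eta\mathcal B$ and $q$ feasible from $p$ form a polytope. For a free tail, we first eliminate the tail and keep only $q_1,\dots,q_m$. The nonempty sections of a polytope depend continuously, in the Hausdorff metric, on the coordinates that are held fixed [12]. The objective is jointly continuous, so limits of optimal plans as $(\eta,p)\to(0,e_k)$ are optimal for the rank-one problem. By induction on $k$ and Lemma 5 or 6, the closed loop from $x_0=(e_0,0)$ satisfies $p_k\to e_k$ as $\eta\to0$, for each $k\le T/\Delta$. Therefore
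$$\liminf_{\eta\to0}J(x_0)\ge\sum_{k=0}^{T/\Delta}\frac1{1+k\Delta}\ge\frac{\ln(1+T)}\Delta .$$

The path $e_0,e_{-1},e_{-2},\dots,0$ is safe. Along it, $\psi_0$ decreases monotonically from $1$ to $0$, so its limiting input cost is at most $r$. Hence
$$\limsup_{\eta\to0}V_\infty(x_0)\le1+r+\frac1\Delta\int_0^{T+5}\xi(-s)^2\,ds\le1+r+\frac{4+\nu^2\ln(T+3)}\Delta .$$

As $\eta\to0$, the range tends to $1/\max_{\mathcal K}|\psi_0|$, which diverges as $\Delta\to0$. The worst-case ratio is thus at least
$$\frac{\ln(1+T)}{4+\nu^2\ln(T+3)} .$$
Letting $T\to\infty$ and then $\nu\downarrow\theta^{3/2}/\chi$ gives $\chi^2/\theta^3=27\chi^2/(2-a)^3$, as claimed.

Finally, the class with $a\ge2$ contains the class with $a'$ for every $a'\in[1,2)$. Letting $a'\uparrow2$ shows that both ratios are infinite. ∎

### D. Proof for the Planar Example

*Proof of Proposition 2.* During the first $d$ steps, the velocity constraints imply the position constraints. Translating an optimal plan so that its first move becomes any other $u\in\mathcal K$ therefore preserves feasibility. Hence $u_k$ minimizes $\zeta^\top u$ over $\mathcal K$, where
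$$\zeta=ru_k+\sum_{j=1}^{N-1}q^k_j .$$

The second coordinate changes by at most $1$ per predicted step. The first is unconstrained in the tail, so (4) applies to it. With error terms independent of $d$ and $k$,
$$\zeta^{(1)}=Mp_k^{(1)}+O(1),\qquad\zeta^{(2)}=(N-1)p_k^{(2)}+O(1).$$
The vertex $(\gamma,-1)$ is the unique minimizer whenever $\zeta^{(2)}>2\gamma|\zeta^{(1)}|$. Since $2\gamma^2M<N-1$, this holds at $p_k=(\gamma k,\,d-k)$ for all $k\le d/2$ once $d$ is large. By induction, the closed loop follows these points.

The first coordinate thus reaches $\gamma d/2$, and afterwards decreases by at most $\gamma$ per step. So
$$J\ge2\gamma^2\sum_{k<d/2}k^2=(1+o(1))\,\gamma^2d^3/12 .$$
Descending with velocity $(0,-\frac12)$ gives $V_\infty\le(1+o(1))\,2d^3/3$. Dividing proves the claim. ∎
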